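# EXACT STABILITY CRITERIA FOR STOCHASTIC PROGRAMS WITH SENSORS AND BOREL PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sequence of stochastic programs with Borel payoffs and weakly convergent distributions. The decision may be preceded by an inquiry, which is modeled by a sensor. Assuming that the values without information and with perfect information stay bounded, we compute the largest and the smallest limit of the value along sensors converging to a given one. This yields necessary and sufficient conditions for the stability of one sensor, and of all sensors.

When the decision space is compact and the limit payoff is upper semicontinuous in the decision, we replace the pointwise hypotheses of Artstein and Wets by a convergence in mean, which requires no continuity in the random variable. Up to terms independent of the decision, this convergence is equivalent to two-sided bounds on the limit values of all sensors, under all bounded continuous perturbations of the payoff. It can be tested on two sensors only. When it holds, a sensor is stable exactly when its value can be approached with finitely many decisions of finite expected payoff.

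## 1. INTRODUCTION

This paper determines when the value of a stochastic program is stable under simultaneous perturbations of the payoff, the probability distribution and the available information. The payoffs may be discontinuous everywhere, and may take the value $-\infty$.

Let $X$ and $\Xi$ be complete separable metric spaces, and let $\mathcal P$ be the space of probability measures on $\Xi$, with weak convergence. For $P\in\mathcal P$ and a Borel payoff $f:X\times\Xi\to[-\infty,\infty)$, let $val(f,P)$ be the value of

$$(*)\qquad \operatorname*{maximize}_{x\in X}\ \int_\Xi f(x,\xi)\,P(d\xi),$$

an undefined integral being read as $-\infty$. A sensor [3] is a probability measure $S$ on $\mathcal P$, namely the distribution of the posterior that an inquiry will produce. Its prior is $\int Q\,S(dQ)$, and its value is

$$val(f,S)=\int_{\mathcal P} val(f,Q)\,S(dQ).$$

The problem $(*)$ is the case $S=\delta_P$.

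Artstein and Wets [4, Theorems 5.2 and 5.4] proved that expected payoffs hypo-converge, and that values converge when $X$ is compact. They assume that $P_k\to P_0$, that $f_k$ tends to $f_0$ in a graphical sense, that the data are equi-tight, and that the discontinuities of each $f_0(x,\cdot)$ form a $P_0$-null set. In the extension to sensors [4, Theorem 7.2] the payoffs are bounded, and the last condition is imposed on every measure in the support of the limit sensor. Quantitative estimates were given in [2].

The result on programs has been refined by means of Fatou lemmas for varying measures; see [11], [12], [17], [21]. The most general versions known to us are those of Feinberg, Kasyanov and Royset [12, Theorems 3.2 and 3.7], which we discuss in Section 5. They give sufficient conditions, and the information is not varied. Tian and Royset [19] treat discontinuous integrands by modifying the approximating problems. Continuity in the information is studied in [14], [22], for convergence of channels or of joint laws rather than of sensors.

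Our main result, Theorem 4.4, replaces sufficient conditions by formulas. Let $P_k\to P_0$, and let the values of $(f_k,P_k)$ without information and with perfect information be bounded. We find the extreme limits of $val(f_k,S_k)$ over all sensors $S_k$ with priors $P_k$ that converge to a given $S_0$. They are obtained by bracketing $f_k$ between problems with finitely many decisions and continuous payoffs, corrected by functions of $\xi$ alone. Neither compactness of $X$ nor any semicontinuity is assumed.

Theorem 4.7 gives the resulting criteria for stability. Theorem 5.2 treats compact $X$ and a limit payoff upper semicontinuous in $x$, and finds the form of the hypotheses of [4] that is necessary as well as sufficient. Necessity always refers to a notion of stability in which the information is perturbed too. We do not characterize the bare convergence of the numbers $val(f_k,P_k)$.

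Several ideas come from elsewhere. Brackets are classical in the study of uniformity in weak convergence; compare [5]. The identification of a dual function with a supergradient is taken from Dworczak and Kolotilin [8], who treat upper semicontinuous objectives. The use of capacities to reach measurable objectives goes back to Kellerer [15], and enters here through a theorem of Ambrosio, Di Marino and Savaré [1].

Section 2 presents two examples. In Section 3 we compare a problem with a finite one while the prior is held fixed. The extreme limits are computed in Section 4, and compact decision spaces are treated in Section 5. Section 6 returns to the examples.

## 2. EXAMPLES

Both examples are taken from [4], with an inquiry added.

**Example 2.1. A newsboy who surveys the market.** Let $X=\Xi=[0,\infty)$. A copy costs $a>0$ and sells for $r>a$, and a backorder carries a fixed charge $K_k>0$. The payoff is

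$$f_k(x,\xi)=\begin{cases} r\xi-ax&\text{if }\xi\le x,\\ (r-a)\xi-K_k&\text{if }\xi>x.\end{cases}\tag{2.1}$$

It jumps at $\xi=x$. The theorems of [4] therefore exclude a demand distribution with atoms, and they exclude any survey that may reveal the demand exactly. We shall see that neither restriction is needed.

**Example 2.2. Integer recourse after a partial observation.** Let $X=[1,2]$, let $P_0$ be uniform on $\Xi=[0,1]\cup[2,3]$, and let $f(x,\xi)=-\Phi(|x-\xi|)$, where

$$\Phi(s)=\min\{y+\tfrac12 z:\ y+z=s,\ y\ge0,\ z=0,1,2,\dots\}=s-\tfrac12\lfloor s\rfloor .\tag{2.2}$$

The inquiry reports $\xi$ modulo 2. Thus $S_0$ is the law of $Q_t=\frac12(\delta_t+\delta_{t+2})$, with $t$ uniform on $[0,1]$. The prior gives no mass to the discontinuities of any $f(x,\cdot)$. Nevertheless $S_0$ is unstable, and we shall compute by how much.

## 3. COMPARISON WITH A FINITE PROBLEM

In this section the prior $P$ is fixed. We write $\mathcal S(P)$ for the convex set of sensors with prior $P$, and $W_f(\xi)=\sup_x f(x,\xi)$. The sets $\{W_f>t\}$ and $\{val(f,\cdot)>t\}$ are projections of Borel sets, so both functions are universally measurable.

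**Definition 3.1.** The pair $(f,P)$ is *admissible* if $W_f$ is $P$-integrable and $val(f,P)>-\infty$. A decision $x$ is then *feasible* if $f(x,\cdot)$ is $P$-integrable.

All other decisions have expected payoff $-\infty$. For an admissible pair and $S\in\mathcal S(P)$,

$$val(f,P)\le val(f,S)\le\int W_f\,dP.\tag{3.1}$$

The bounds are attained by $\delta_P$ and by the *perfect sensor*, which is the law of $\delta_\xi$ under $P$.

Changing $f$ on $X\times N$, where $P(N)=0$, does not affect $val(f,S)$ for $S\in\mathcal S(P)$. Adding a $P$-integrable function $\varphi(\xi)$ to $f$ adds $\int\varphi\,dP$ to this value. Integrable functions of $\xi$ will be represented by real-valued Borel versions.

**Definition 3.2.** A *menu* is a finite family $h=(h_1,\dots,h_m)$ of bounded continuous functions on $\Xi$, regarded as a payoff with $m$ decisions. For two payoffs we write $f\preceq_P g$ if there is a $P$-null set $N$ such that each function $f(x,\cdot)$ is bounded above on $\Xi\setminus N$ by a finite convex combination of the functions $g(y,\cdot)$.

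The set $N$ must not depend on $x$. Consequently, for admissible pairs, $f\preceq_P g$ implies $val(f,S)\le val(g,S)$ on $\mathcal S(P)$. For a menu $h$, the function $val(h,S)$ is weakly continuous in $S$.

We shall use two known results.

*The minimax theorem* [10]. Let $U$ be a compact convex subset of a Hausdorff topological vector space, and let $Z$ be a convex set. If $L:U\times Z\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_U\sup_Z L=\sup_Z\min_U L$.

*Exceptional families of measures* [1, Theorem 5.1 and Proposition 3.2(ii), with $p=2$]. Let $B\subset\mathcal P$ be analytic. Suppose that no probability measure carried by $B$ has a barycenter absolutely continuous with respect to $P$. Then $B$ has zero 2-modulus. That is, some Borel $\psi:\Xi\to[0,\infty]$ satisfies $\int\psi^2dP<\infty$ and $\int\psi\,dQ=\infty$ for all $Q\in B$.

**Proposition 3.3.** Let $(f,P)$ be admissible and let $h$ be a menu. Then, with $\varphi$ ranging over the $P$-integrable functions,

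$$\sup_{S\in\mathcal S(P)}\big[val(f,S)-val(h,S)\big]=\min\Big\{\int\varphi\,dP:\ f\preceq_P h+\varphi\Big\},\tag{3.2}$$

$$\inf_{S\in\mathcal S(P)}\big[val(f,S)-val(h,S)\big]=\sup\Big\{\int\varphi\,dP:\ h+\varphi\preceq_P f\Big\}.\tag{3.3}$$

**Proof.** The remarks above give $\le$ in (3.2) and $\ge$ in (3.3). For the reverse inequalities, we subtract $W_f$ from $f$ and change $f$ on a null set. We may thus assume $W_f\equiv0$, and in particular $f\le0$.

We begin with (3.2). Let $\beta=\max_j\sup|h_j|$. For a finite measure $\mu$ put

$$u(\mu)=\sup_x\int f(x,\cdot)\,d\mu-\max_j\int h_j\,d\mu .$$

For $0\le\rho\in L^1(P)$, let $A(\rho)$ be the supremum of $\int u\,d\Sigma$ over the finite measures $\Sigma$ on $\mathcal P$ with $\int Q\,\Sigma(dQ)=\rho P$. The left side of (3.2) is $A(1)$. The function $A$ is positively homogeneous and superadditive, hence concave. Since $u\le\beta$ on $\mathcal P$ and $u(\delta_\xi)\ge-\beta$, we have $|A(\rho)|\le\beta\|\rho\|_1$.

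We claim that $A$ is $\beta$-Lipschitz. First let $\rho\le\rho'$. Superadditivity gives $A(\rho')\ge A(\rho)-\beta\|\rho'-\rho\|_1$. For the opposite estimate, write $\rho=\theta\rho'$ with $\theta$ Borel and $0\le\theta\le1$. Since $f\le0$,

$$u(\theta Q)\ge u(Q)-\beta\int(1-\theta)\,dQ.$$

Let $\Sigma'$ represent $\rho'P$. Weight $\Sigma'$ by $\int\theta\,dQ$, and take its image under $Q\mapsto\theta Q/\int\theta\,dQ$. The resulting measure $\Sigma$ represents $\rho P$, and

$$\int u\,d\Sigma=\int u(\theta Q)\,\Sigma'(dQ)\ge\int u\,d\Sigma'-\beta\|\rho'-\rho\|_1 .$$

This proves the claim for ordered pairs. Two arbitrary densities are compared through their maximum.

By the Hahn–Banach theorem, a continuous affine function lies between the concave function $A$ and the continuous convex function $A(1)+\beta\|\rho-1\|_1$. Thus some bounded Borel $\varphi$ satisfies $A(\rho)\le A(1)+\int\varphi\,(\rho-1)\,dP$ for all $\rho\ge0$. The choices $\rho=0$ and $\rho=2$ show that

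$$A(1)=\int\varphi\,dP,\qquad\text{and hence}\qquad A(\rho)\le\int\varphi\rho\,dP.\tag{3.4}$$

The set $B=\{Q\in\mathcal P: u(Q)>\int\varphi\,dQ\}$ is analytic. A probability measure carried by $B$ with barycenter $\rho P$ would contradict (3.4). Take $\psi$ from the result on exceptional families, and let $N=\{\psi=\infty\}$. Then $P(N)=0$, and $B$ contains no measure supported on a finite subset of $\Xi\setminus N$.

Fix $x$, and a finite set $H\subset\Xi\setminus N$ on which $f(x,\cdot)$ is finite. With $\lambda$ ranging over the unit simplex in $\mathbb R^m$, we have shown that

$$\max_{Q(H)=1}\ \min_\lambda\int\Big(f(x,\cdot)-\varphi-\sum_j\lambda_jh_j\Big)dQ\le0 .$$

By the minimax theorem, some $\lambda$ satisfies $f(x,\cdot)\le\sum_j\lambda_jh_j+\varphi$ on $H$. The simplex is compact, so one $\lambda$ serves for all $H$. Hence $f\preceq_P h+\varphi$, and (3.2) follows from (3.4).

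We turn to (3.3), and denote its left side by $I$. Let $G$ be the convex hull of the functions $f(x,\cdot)$ with $x$ feasible. Let $U$ be the weak\* compact convex set of all $(\rho_1,\dots,\rho_m)\in L^\infty(P)^m$ with $\rho_j\ge0$ and $\sum_j\rho_j=1$.

Given $\rho\in U$ and $0<\delta<1$, put $\rho_j^\delta=(1-\delta)\rho_j+\delta/m$. Write $\rho^\delta_jP=p_jQ_j$ with $Q_j\in\mathcal P$, and let $S=\sum_jp_j\delta_{Q_j}\in\mathcal S(P)$. A decision that is not feasible has expected payoff $-\infty$ under every $Q_j$. Using $f\le0$ again, we get

$$val(f,S)-val(h,S)\le\sum_j\Big[(1-\delta)\sup_{g\in G}\int g\rho_j\,dP-\int h_j\rho_j^\delta\,dP\Big].$$

Let $\delta\to0$ and apply the minimax theorem. This gives

$$I\le\min_{\rho\in U}\ \sup_{g_1,\dots,g_m\in G}\ \sum_j\int(g_j-h_j)\rho_j\,dP=\sup_{g_1,\dots,g_m\in G}\int\min_j(g_j-h_j)\,dP .$$

The function $\varphi=\min_j(g_j-h_j)$ satisfies $h+\varphi\preceq_P f$, which proves (3.3). ∎

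## 4. THE EXTREME LIMITS OF THE VALUE

We now let the data vary. The following assumption is in force throughout Sections 4 and 5.

**Assumption 4.1.** The measures $P_k$ converge weakly to $P_0$. The pairs $(f_k,P_k)$, $k=0,1,\dots$, are admissible, and for some constant $C$,

$$-C\le val(f_k,P_k)\le\int W_{f_k}\,dP_k\le C .$$

**Definition 4.2.** An *approximating sequence* for $S_0\in\mathcal S(P_0)$ is a sequence $S_k\in\mathcal S(P_k)$ that converges weakly to $S_0$. The sensor $S_0$ is *stable* if $val(f_k,S_k)\to val(f_0,S_0)$ for every approximating sequence.

The priors of a convergent sequence of sensors converge, so nothing is lost by naming them in advance.

**Definition 4.3.** Consider sequences $(h^k,\varphi_k)_{k\ge1}$ in which the $h^k$ are drawn from a finite collection of menus, and $\varphi_k$ is $P_k$-integrable. Such a sequence is an *upper bracket* if $f_k\preceq_{P_k}h^k+\varphi_k$ for all $k$. It is a *lower bracket* if $h^k+\varphi_k\preceq_{P_k}f_k$ for all $k$. For $S\in\mathcal S(P_0)$ put

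$$V^+(S)=\inf_{\text{upper brackets}}\ \limsup_k\Big[val(h^k,S)+\int\varphi_k\,dP_k\Big],$$

$$V^-(S)=\sup_{\text{lower brackets}}\ \liminf_k\Big[val(h^k,S)+\int\varphi_k\,dP_k\Big].$$

Brackets are defined by pointwise inequalities between payoffs, and do not involve sensors. Since a bracket uses finitely many menus, the limit attached to it is either continuous in $S$ or identically infinite. Hence $V^+$ is upper semicontinuous and $V^-$ is lower semicontinuous.

We can now state our main result.

**Theorem 4.4.** Let Assumption 4.1 hold and let $S_0\in\mathcal S(P_0)$. Every approximating sequence satisfies

$$V^-(S_0)\le\liminf_k val(f_k,S_k)\le\limsup_k val(f_k,S_k)\le V^+(S_0).\tag{4.1}$$

There is an approximating sequence for which the first inequality is an equality, and there is one for which the last inequality is an equality.

The proof needs some preparation. Embed $\Xi$ as a Borel subset of a compact metric space $(\bar\Xi,d)$. Let $\kappa$ be the Kantorovich distance between probability measures on $\bar\Xi$. Let $D$ be the Kantorovich distance, built on $\kappa$, between laws of such measures. These distances metrize weak convergence on $\mathcal P$ and on the sensors, respectively.

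A law whose barycenter is carried by $\Xi$ is itself carried by $\mathcal P$. By compactness, therefore, a sequence of sensors whose priors tend to $P_0$ has a subsequence converging to an element of $\mathcal S(P_0)$. In particular, $\mathcal S(P_0)$ is compact.

Following Blackwell [6], write $S\sqsubseteq S'$ if there are random measures $Q,Q'$ with laws $S,S'$ such that $E[Q'|Q]=Q$. The two sensors then have the same prior $P$. For admissible $(f,P)$ we have $val(f,S)\le val(f,S')$, because a supremum of averages does not exceed the average of the suprema.

By the theorem of Cartier, Fell and Meyer [7] (see also [18]), $S\sqsubseteq S'$ holds if and only if $\int w\,dS\le\int w\,dS'$ for every continuous convex function $w$ of a probability measure on $\bar\Xi$. By the theorems of Hahn–Banach and Dini, each such $w$ is a uniform limit of finite maxima of functions $Q\mapsto\int\ell\,dQ$, with $\ell$ in a fixed countable dense subset of $C(\bar\Xi)$. Hence there are menus $\ell^1,\ell^2,\dots$ such that

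$$S\sqsubseteq S'\iff val(\ell^i,S)\le val(\ell^i,S')\ \text{ for all } i.\tag{4.2}$$

The next lemma uses a two-level coupling, of the kind that underlies the nested distance [16].

**Lemma 4.5.** Let $S$, $S'$ and $T$ be sensors.

(a) If $S\sqsubseteq S'$, there is a sensor $T'\sqsupseteq T$ with $D(T',S')\le D(T,S)$.

(b) If $S'\sqsubseteq S$, there is a sensor $T'\sqsubseteq T$ with $D(T',S')\le D(T,S)$.

**Proof.** Take $R,Q$ with laws $T,S$ and $E\kappa(R,Q)=D(T,S)$. Adjoin $Q'$ with law $S'$, related to $Q$ as in the definition of the order, and conditionally independent of $R$ given $Q$.

For (a), draw $\xi$ with conditional law $Q'$ given $(R,Q,Q')$. Since $E[Q'|R,Q]=Q$, its conditional law given $(R,Q)$ is $Q$. Choose an optimal coupling of $Q$ and $R$ measurably in $(Q,R)$; see [20, Corollary 5.22]. Disintegrate it with respect to the first coordinate, and draw $\eta$ from the resulting kernel at $\xi$, using fresh randomness. Then $\eta$ has conditional law $R$ given $(R,Q)$, and $E\,d(\xi,\eta)=D(T,S)$.

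Let $R'$ be the conditional law of $\eta$ given $(R,Q,Q')$. Then $E[R'|R]=R$ and

$$\kappa(R',Q')\le E[d(\xi,\eta)\,|\,R,Q,Q'].$$

The law of $R'$ is the required sensor.

For (b) we have $Q'=E[Q|Q']$. Put $R'=E[R|Q']$. Then $E[R|R']=R'$, and the convexity of $\kappa$ gives $\kappa(R',Q')\le E[\kappa(R,Q)|Q']$. Again we take the law of $R'$. ∎

**Proof of Theorem 4.4.** Lemma 4.5(a), applied to $\delta_{P_0}\sqsubseteq S_0$ and $T=\delta_{P_k}$, shows that approximating sequences exist. Hence one that is given only along a subsequence of indices can be completed.

For an upper bracket we have $val(f_k,S_k)\le val(h^k,S_k)+\int\varphi_k\,dP_k$. Moreover $val(h^k,S_k)-val(h^k,S_0)\to0$, because only finitely many menus occur. The same reasoning applies to lower brackets, and (4.1) follows.

The zero menu gives an upper bracket with $\varphi_k=W_{f_k}$. It gives a lower bracket with $\varphi_k=f_k(x_k,\cdot)$, where $x_k$ is $k^{-1}$-optimal for $(f_k,P_k)$. Together with (4.1), this shows that both $V^\pm(S_0)$ lie in $[-C,C]$.

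It remains to attain the bounds. Put $\Delta_i(S)=val(\ell^i,S)-val(\ell^i,S_0)$. Fix $n$. For $t\in[0,n]^n$, let $h_t$ be the menu of all sums $\sum_{i\le n}t_i\ell^i_{j_i}$, so that $val(h_t,\cdot)=\sum_it_i\,val(\ell^i,\cdot)$. For $S\in\mathcal S(P_k)$ define

$$L_k(t,S)=val(f_k,S)-\sum_{i\le n}t_i\Delta_i(S).$$

By (3.2),

$$\sup_SL_k(t,S)=val(h_t,S_0)+\min\Big\{\int\varphi\,dP_k:\ f_k\preceq_{P_k}h_t+\varphi\Big\}.$$

The left side is Lipschitz in $t$, uniformly in $k$. Minimizing it, for each $k$, over a fixed finite net in $[0,n]^n$ produces an upper bracket. We let the mesh of the net tend to zero and use the minimax theorem:

$$V^+(S_0)\le\limsup_k\ \min_t\ \sup_SL_k(t,S)=\limsup_k\ \sup_{S\in\mathcal S(P_k)}\Big[val(f_k,S)-n\sum_{i\le n}\Delta_i(S)^+\Big].$$

This holds for every $n$. We can therefore choose $k_1<k_2<\cdots$ and $T_n\in\mathcal S(P_{k_n})$ with

$$val(f_{k_n},T_n)-n\sum_{i\le n}\Delta_i(T_n)^+\ge V^+(S_0)-\frac1n .$$

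By (3.1), $\Delta_i(T_n)^+\le(2C+1)/n$ for $i\le n$. Along a subsequence, $T_n$ converges to a sensor $S$, and (4.2) gives $S\sqsubseteq S_0$. Lemma 4.5(a) provides $T_n'\sqsupseteq T_n$ with $D(T_n',S_0)\le D(T_n,S)\to0$. The sensor $T_n'$ has prior $P_{k_n}$, and its value is at least $V^+(S_0)-1/n$. Completing the sequence, we obtain equality on the right of (4.1).

For the left side we use (3.3), and maximize $\inf_SL_k(t,S)$ over the net. This gives

$$V^-(S_0)\ge\liminf_k\ \max_t\ \inf_SL_k(t,S)=\liminf_k\ \inf_{S\in\mathcal S(P_k)}\Big[val(f_k,S)+n\sum_{i\le n}\Delta_i(S)^-\Big].$$

Choose $k_1<k_2<\cdots$ and $T_n\in\mathcal S(P_{k_n})$ for which the last expression in square brackets is at most $V^-(S_0)+1/n$. Now $\Delta_i(T_n)^-\to0$, so a subsequential limit $S$ satisfies $S_0\sqsubseteq S$. Along that subsequence, Lemma 4.5(b) provides $T_n'\sqsubseteq T_n$ converging to $S_0$. Their values are at most $V^-(S_0)+1/n$, and we complete the sequence as before. ∎

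To describe the stability of all sensors at once, we need to know what finitely many decisions can achieve. For an admissible pair $(f,P)$ and $S\in\mathcal S(P)$, put

$$fval(f,S)=\sup_Y\ val(f|Y,S).\tag{4.3}$$

Here $Y$ runs over the nonempty finite sets of feasible decisions, and $f|Y$ is the restriction of $f$ to $Y\times\Xi$. Clearly $fval\le val$, with equality at $\delta_P$.

**Lemma 4.6.** Let $(f,P)$ be admissible and let $S\in\mathcal S(P)$. There are $S^i\in\mathcal S(P)$ with $S^i\to S$ and $val(f,S^i)\le fval(f,S)$.

**Proof.** Let $0<\delta<1$, and split $\mathcal P$ into finitely many Borel cells of $\kappa$-diameter at most $\delta$. Let $Q$ have law $S$. With probability $1-\delta$ let $J$ be the index of the cell containing $Q$, and otherwise let $J$ be an independent uniform index. Put $Q_j=E[Q|J=j]$, and let $S^\delta\in\mathcal S(P)$ be the law of $Q_J$.

Two copies of $Q$ that are conditionally independent given $J$ both lie in cell $J$ with probability at least $1-2\delta$. By the convexity of $\kappa$, it follows that $D(S^\delta,S)\le\delta+2\delta\,\mathrm{diam}\,\bar\Xi$.

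Each $Q_j$ lies between two positive multiples of $P$. Hence it has a finite value, and an $\epsilon$-optimal decision $x_j$ for $Q_j$ is feasible. Then

$$val(f,S^\delta)-\epsilon\le E\int f(x_J,\cdot)\,dQ\le fval(f,S).$$

Let $\epsilon\to0$, and take a sequence of numbers $\delta$ tending to zero. ∎

**Theorem 4.7.** Let Assumption 4.1 hold.

(a) A sensor $S_0\in\mathcal S(P_0)$ is stable if and only if $V^-(S_0)=V^+(S_0)=val(f_0,S_0)$.

(b) All sensors in $\mathcal S(P_0)$ are stable if and only if for each $\epsilon>0$ there is a single menu $h$ with the following property. For $k=0$ and for all large $k$, there are $P_k$-integrable functions $\varphi_k^\pm$ such that

$$h+\varphi_k^-\ \preceq_{P_k}\ f_k\ \preceq_{P_k}\ h+\varphi_k^+,\qquad\Big|\int\varphi_k^\pm\,dP_k\Big|\le\epsilon.\tag{4.4}$$

**Proof.** Part (a) is immediate from Theorem 4.4. In (b), condition (4.4) gives $|val(f_k,\cdot)-val(h,\cdot)|\le\epsilon$ on $\mathcal S(P_k)$. Since $val(h,\cdot)$ is continuous, the condition is sufficient.

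Conversely, suppose that all sensors are stable. Then $val(f_0,\cdot)=V^+=V^-$ is continuous on $\mathcal S(P_0)$, and by Lemma 4.6 it equals $fval(f_0,\cdot)$.

For a finite set $Y$ of feasible decisions, approximate each $f_0(x,\cdot)$, $x\in Y$, in $L^1(P_0)$ by a bounded continuous function. This shows that $val(f_0|Y,\cdot)$ is a uniform limit on $\mathcal S(P_0)$ of values of menus, so it is continuous. Dini's theorem, applied to the increasing net in (4.3), now yields a menu $h$ with $|val(f_0,\cdot)-val(h,\cdot)|\le\epsilon/3$ on $\mathcal S(P_0)$.

For large $k$ we then have $|val(f_k,\cdot)-val(h,\cdot)|\le2\epsilon/3$ on $\mathcal S(P_k)$. Otherwise a subsequence of violating sensors would converge to an element of $\mathcal S(P_0)$, and that element would not be stable. Proposition 3.3 converts these bounds into (4.4). ∎

## 5. STABILITY ANALYSIS FOR COMPACT DECISION SPACES

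In this section, in addition to Assumption 4.1, the space $(X,d_X)$ is compact and $f_0(\cdot,\xi)$ is upper semicontinuous for each $\xi$. Put

$$\gamma_k(x)=\int f_k(x,\xi)\,P_k(d\xi).$$

The functions $\gamma_k$ hypo-converge to $\gamma_0$ if $\limsup\gamma_k(x_k)\le\gamma_0(x)$ whenever $x_k\to x$, and each $x$ is the limit of some $y_k$ with $\liminf\gamma_k(y_k)\ge\gamma_0(x)$. Feasibility refers to $(f_0,P_0)$.

Fix random variables $\xi_k$ with laws $P_k$, on one complete probability space, such that $\xi_k\to\xi_0$ almost surely. They exist by Skorokhod's theorem, and any choice will do. Define the Lipschitz envelopes

$$F_n(x,\xi)=\max\Big\{-n,\ \sup_y\big[f_0(y,\xi)-n\,d_X(x,y)\big]\Big\}.$$

They are $n$-Lipschitz in $x$, lie between $-n$ and $W_{f_0}^+$, and decrease to $f_0$. After changing $f_0$ on a $P_0$-null set, we may take them to be Borel.

**Definition 5.1.** The payoffs $f_k$ *hypo-converge in mean* to $f_0$ if

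$$E\sup_x\big(f_k(x,\xi_k)-F_n(x,\xi_0)\big)^+\to0\quad\text{for every }n,\tag{5.1}$$

and if for every feasible $x$ there are $y_k\to x$ with

$$E\big(f_0(x,\xi_0)-f_k(y_k,\xi_k)\big)^+\to0.\tag{5.2}$$

Functions under different measures are compared here along a coupling, as in [13]. Nothing is asked of the set of discontinuities. Let $\mathcal C$ denote the space of bounded continuous functions on $X\times\Xi$.

**Theorem 5.2.** Under the assumptions of this section, the following are equivalent.

(i) There are $P_k$-integrable functions $b_k(\xi)$ with $\int b_k\,dP_k\to0$ such that $f_k-b_k$ hypo-converge in mean to $f_0$.

(ii) For every $c\in\mathcal C$,

$$\liminf_k val(f_k+c,P_k)\ge val(f_0+c,P_0),\tag{5.3}$$

$$\limsup_k\int W_{f_k+c}\,dP_k\le\int W_{f_0+c}\,dP_0.\tag{5.4}$$

(iii) For every $c\in\mathcal C$, every $S_0\in\mathcal S(P_0)$ and every approximating sequence,

$$fval(f_0+c,S_0)\le\liminf_k val(f_k+c,S_k)\le\limsup_k val(f_k+c,S_k)\le val(f_0+c,S_0).$$

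**Proof.** We first replace the envelopes by continuous functions. The map $\xi\mapsto F_n(\cdot,\xi)$ is $P_0$-integrable with values in the separable Banach space $C(X)$. So there is $g_n\in\mathcal C$ such that $e_n=\sup_x|F_n(x,\cdot)-g_n(x,\cdot)|$ satisfies $\int e_n\,dP_0\le1/n$.

On a compact space, the maxima of a decreasing sequence of continuous functions tend to the supremum of the limit. This fact and monotone convergence give

$$val(g_n,S)\to val(f_0,S)\ \text{ for } S\in\mathcal S(P_0),\qquad\int g_n(x,\cdot)\,dP_0\to\gamma_0(x).\tag{5.5}$$

For feasible $x$ we also have $g_n(x,\cdot)\to f_0(x,\cdot)$ in $L^1(P_0)$.

For $g\in\mathcal C$, the map $(x,Q)\mapsto\int g(x,\cdot)\,dQ$ is bounded and continuous. Since $X$ is compact, $val(g,\cdot)$ is continuous and $E\sup_x|g(x,\xi_k)-g(x,\xi_0)|\to0$.

*(i) implies (ii).* Subtracting $b_k$ does not affect (ii), so let $b_k=0$. Then (5.2) gives (5.3). Furthermore,

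$$W_{f_k+c}(\xi_k)\le W_{F_n+c}(\xi_0)+\sup_x\big(f_k(x,\xi_k)-F_n(x,\xi_0)\big)^++\sup_x|c(x,\xi_k)-c(x,\xi_0)|.$$

Take expectations, and let $k\to\infty$ and then $n\to\infty$. As $W_{F_n+c}$ decreases to $W_{f_0+c}$, we obtain (5.4).

*(iii) implies (ii).* Apply (iii) to the sensors $\delta_{P_k}$ and to the perfect sensors.

*Two consequences of (ii).* Let $x$ be feasible, and use (5.3) with $c(y,\xi)=-n\,d_X(y,x)$. For large $k$ there is a $y$ with $\gamma_k(y)-n\,d_X(y,x)\ge\gamma_0(x)-1/n$. Since $\gamma_k\le C$, this forces $d_X(y,x)\le(C-\gamma_0(x)+1)/n$. A diagonal choice gives

$$y_k\to x,\qquad\liminf_k\gamma_k(y_k)\ge\gamma_0(x).\tag{5.6}$$

Next put $\varphi_{k,n}=W_{f_k-g_n}$. Since $f_0-g_n\le e_n$, condition (5.4) with $c=-g_n$ gives

$$f_k\le g_n+\varphi_{k,n},\qquad\limsup_k\int\varphi_{k,n}\,dP_k\le\frac1n.\tag{5.7}$$

*(ii) implies (iii).* Condition (ii) is inherited by $f_k+c$, so we may take $c=0$. By (5.7), $\limsup_k val(f_k,S_k)\le val(g_n,S_0)+1/n$. The upper bound follows from (5.5).

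For the lower bound, let $Y=\{x_1,\dots,x_m\}$ consist of feasible decisions, and take $y_{k,j}\to x_j$ as in (5.6). For large $k$ the functions

$$s_{k,j}=g_n(y_{k,j},\cdot)+\varphi_{k,n}-f_k(y_{k,j},\cdot)$$

are nonnegative and $P_k$-integrable. Hence $f_k(y_{k,j},\cdot)\ge g_n(y_{k,j},\cdot)+\varphi_{k,n}-\sum_is_{k,i}$ for each $j$, and the correction does not depend on $j$. Therefore

$$\begin{aligned}val(f_k,S_k)\ge{}&\int\max_j\Big(\int g_n(y_{k,j},\cdot)\,dQ\Big)S_k(dQ)-(m-1)\int\varphi_{k,n}\,dP_k\\&-\sum_j\Big(\int g_n(y_{k,j},\cdot)\,dP_k-\gamma_k(y_{k,j})\Big).\end{aligned}$$

By (5.6) and (5.7),

$$\liminf_k val(f_k,S_k)\ge val(g_n|Y,S_0)-\frac{m-1}n-\sum_j\Big(\int g_n(x_j,\cdot)\,dP_0-\gamma_0(x_j)\Big).$$

As $n\to\infty$ the right side tends to $val(f_0|Y,S_0)$. It remains to take the supremum over $Y$.

*(ii) implies (i).* Put $b_k=\varphi_{k,n(k)}$ and

$$r_k=e_{n(k)}(\xi_0)+\sup_x|g_{n(k)}(x,\xi_k)-g_{n(k)}(x,\xi_0)|,$$

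where $n(k)\to\infty$ so slowly that $\limsup\int b_k\,dP_k\le0$ and $Er_k\to0$. Fix $n$. Once $n(k)\ge n$, we have almost surely

$$f_k(y,\xi_k)-b_k(\xi_k)\le F_n(y,\xi_0)+r_k\quad\text{for all }y.$$

This proves (5.1) for $f_k-b_k$.

Now let $x$ be feasible, take $y_k$ from (5.6), and put

$$Z_k=F_n(y_k,\xi_0)+r_k-f_k(y_k,\xi_k)+b_k(\xi_k),\qquad\eta_n=\int F_n(x,\cdot)\,dP_0-\gamma_0(x).$$

For large $k$ we have $Z_k\ge0$ and $EZ_k\le\eta_n+\int b_k\,dP_k+o(1)$. Since $\eta_n\to0$, and since a feasible $x$ exists, it follows that $\int b_k\,dP_k\to0$. Finally,

$$f_0(x,\xi_0)-f_k(y_k,\xi_k)+b_k(\xi_k)\le n\,d_X(x,y_k)+Z_k .$$

The upper limit in (5.2), for $f_k-b_k$, is thus at most $\eta_n$ for every $n$, and so it is zero. ∎

We draw the consequences for programs and for sensors.

**Theorem 5.3.** Under the assumptions of this section, suppose that the equivalent conditions of Theorem 5.2 hold.

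(a) The functions $\gamma_k$ hypo-converge to $\gamma_0$, and $val(f_k,P_k)\to val(f_0,P_0)$. If $val(f_k,P_k)-\gamma_k(x_k)\to0$, then every cluster point of $x_k$ maximizes $\gamma_0$.

(b) For every $S_0\in\mathcal S(P_0)$ we have $V^-(S_0)=fval(f_0,S_0)$. The sensor $S_0$ is stable if and only if $fval(f_0,S_0)=val(f_0,S_0)$.

(c) Suppose also that $\sup_x|f_0(x,\cdot)|$ is $P_0$-integrable. Then $S_0$ is stable whenever $S_0$-almost every $Q$ is absolutely continuous with respect to $P_0$. If moreover $f_0$ is continuous in $x$, every sensor in $\mathcal S(P_0)$ is stable.

**Proof.** (a) If $x_k\to x$, then (5.7) gives $\limsup\gamma_k(x_k)\le\int g_n(x,\cdot)\,dP_0+1/n$. With (5.5) and (5.6), this proves hypo-convergence. The values converge by (iii) at $\delta_{P_0}$. The last assertion follows from these two facts.

(b) Condition (iii) and Theorem 4.4 give $fval(f_0,\cdot)\le V^-\le V^+\le val(f_0,\cdot)$. Take $S^i\to S_0$ from Lemma 4.6. Since $V^-$ is lower semicontinuous,

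$$V^-(S_0)\le\liminf_iV^-(S^i)\le\liminf_i val(f_0,S^i)\le fval(f_0,S_0).$$

Now apply Theorem 4.7(a).

(c) All decisions are feasible. Choose a countable set $X_0\subset X$ whose payoffs are dense, in $L^1(P_0)$, among all the $f_0(x,\cdot)$. Each $f_0(x,\cdot)$ is then a $P_0$-almost everywhere limit of payoffs from $X_0$. Suppose that $Q\ll P_0$ and that $Q$ integrates $\sup_x|f_0(x,\cdot)|$. Dominated convergence shows that the supremum defining $val(f_0,Q)$ may be taken over $X_0$. Exhausting $X_0$ by finite sets gives $fval(f_0,S_0)=val(f_0,S_0)$.

If $f_0$ is continuous in $x$, take $X_0$ dense in $X$. The same argument then applies without absolute continuity. ∎

**Corollary 5.4.** Let $X$ be compact, and let $f_k=f$ for all $k$, where $f$ is bounded, Borel, and upper semicontinuous in $x$. Suppose that $P_k(B)\to P_0(B)$ for every Borel set $B$. Then the conditions of Theorem 5.2 hold, and so do the conclusions of Theorem 5.3.

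**Proof.** The integrals of any bounded universally measurable function converge. Applying this to each $(f+c)(x,\cdot)$ gives (5.3), and applying it to $W_{f+c}$ gives (5.4). ∎

**Remark 5.5.** We compare our hypotheses with the pointwise ones. Let $X$ be compact, let Assumption 4.1 hold, and let the $f_k$ be bounded above by a common constant. Put

$$f^*(x,\xi)=\limsup_{k\to\infty,\ y\to x,\ \zeta\to\xi}f_k(y,\zeta),$$

which is upper semicontinuous. The hypotheses of [4, Theorem 5.2], and those of [12, Theorem 3.7] written for maximization, each imply the following two properties.

1. For every $x$, $f^*(x,\cdot)\le f_0(x,\cdot)$ holds $P_0$-almost everywhere.
2. For every feasible $x$ there are $y_k\to x$ such that $\liminf_{k\to\infty,\,\zeta\to\xi}f_k(y_k,\zeta)\ge f_0(x,\xi)$ for $P_0$-almost every $\xi$, and such that the negative parts of $f_k(y_k,\xi_k)$ are asymptotically uniformly integrable.

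These show that $f^*$ has the same expectation $\gamma_0$ as $f_0$. They also give hypo-convergence in mean to $f^*$. Indeed, the random variable in (5.1) is bounded, and it tends to zero almost surely by the compactness of $X$. The one in (5.2) tends to zero almost surely and is asymptotically uniformly integrable. So Theorem 5.3(a) yields the earlier conclusions.

If the $W_{f_k}^+$ are only uniformly integrable with respect to the $P_k$, one applies this to $\min\{f_k,M\}$. All values then change by at most $\sup_k\int(W_{f_k}-M)^+dP_k$. The earlier hypo-convergence theorems also allow noncompact $X$ and nonintegrable $W_{f_k}$, and this section does not cover those cases.

Suppose finally that the hypotheses of [4, Theorem 7.2] hold. For $Q$ in the support of $S_0$, the functions $f^*(x,\cdot)$ and $f_0(x,\cdot)$ agree $Q$-almost everywhere, and their integral is continuous in $Q$ on that support. By the Lindelöf property, countably many decisions realize the supremum there. Thus $fval(f^*,S_0)=val(f^*,S_0)=val(f_0,S_0)$, and Theorem 5.3(b) applies.

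**Remark 5.6.** For programs alone, [12, Theorem 3.2] obtains hypo-convergence without continuity in $\xi$, from conditions on the expectations of the payoffs and of their Lipschitz envelopes; see also the references there. Theorem 5.3(a), taken by itself, is close to that result. Conditions of that kind do not control sensors.

For instance, let $X=\{0,1\}$, let every $P_k$ be Lebesgue measure on $[0,1]$, and let $f_k(x,\xi)=x\sin2\pi k\xi$. All $\gamma_k$ vanish, and the envelopes with large Lipschitz constants are the payoffs themselves. The sensors that report the sign of $\sin2\pi k\xi$ converge to $\delta_{P_0}$, yet each has value $1/\pi$. Condition (5.4) is what excludes such examples.

## 6. ON THE EXAMPLES

For the newsboy the decision space is not compact, and we use Theorem 4.7.

**Theorem 6.1.** In Example 2.1, let $K_k\to K_0$, and let $S_k\to S_0$ be any sensors whose priors $P_k$, $k\ge0$, have finite means. Then $val(f_k,S_k)\to val(f_0,S_0)$ if and only if $\int\xi\,dP_k\to\int\xi\,dP_0$.

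**Proof.** Put $q_k(x,\xi)=f_k(x,\xi)-(r-a)\xi$. This equals $-a(x-\xi)$ for $\xi\le x$ and $-K_k$ otherwise. Since

$$val(f_k,S_k)=val(q_k,S_k)+(r-a)\int\xi\,dP_k,$$

it suffices to show that all sensors are stable for $(q_k,P_k)$. Assumption 4.1 holds, because $W_{q_k}=0$ and $q_k(0,\cdot)\ge-K_k$.

Given $\delta>0$ and $M=m\delta$, consider the menu

$$h_j(\xi)=-a(j\delta-\xi)^+-K_0\min\{1,(\xi-j\delta)^+/\delta\},\qquad j=0,\dots,m.$$

Inspection of the cases gives

$$\begin{aligned}h_j&\le q_0((j+1)\delta,\cdot)+a\delta,\\ q_0(x,\cdot)&\le h_j+a\delta&&\text{if }(j-1)\delta<x\le j\delta,\\ q_0(x,\cdot)&\le h_m+K_0\mathbf 1_{(M,\infty)}&&\text{if }x>M.\end{aligned}$$

With $\theta_k=a\delta+|K_k-K_0|$, we conclude that

$$h-\theta_k\ \preceq_{P_k}\ q_k\ \preceq_{P_k}\ h+\theta_k+K_0\mathbf 1_{(M,\infty)}.$$

The $P_k$ are tight, so (4.4) holds for small $\delta$ and large $M$. ∎

In the recourse problem, finitely many decisions do not suffice.

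**Theorem 6.2.** In Example 2.2, let $f_k=f$ and $P_k=P_0$ for all $k$. Then $V^-(S_0)=-\frac34$ and $V^+(S_0)=val(f,S_0)=-\frac12$. Every sensor with prior $P_0$ whose posteriors almost surely have densities is stable.

**Proof.** The payoff is bounded and upper semicontinuous, so Corollary 5.4 applies. Theorem 5.3(c) gives the last assertion.

Let $0<t<1$ and $x\in[1,2]$. The distances from $x$ to $t$ and to $t+2$ are positive and add up to 2. Their integer parts add up to 2 if $x=t+1$, and to 1 otherwise. By (2.2), the expected payoff under $Q_t$ is $-\frac12$ at $x=t+1$ and $-\frac34$ elsewhere.

A finite set of decisions contains $t+1$ with probability zero. Hence $val(f,S_0)=-\frac12$ and $fval(f,S_0)=-\frac34$, and Theorem 5.3(b) gives $V^-(S_0)=-\frac34$. Theorems 4.4 and 5.2 give $V^+(S_0)\le-\frac12$, and the constant sequence $S_k=S_0$ gives equality. ∎
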